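\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mentry}{\mathcal{M}_{\text{entry}}}
\newcommand{\Mint}{\mathcal{M}_{\text{int}}}

\title{One-step MPC for traffic signal timing: a short stability proof under a phase condition, and a counterexample without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Li and Savla that a one-step model predictive controller (MPC) for traffic signals is input-to-state practically stable under every feasible constant demand.
That theorem is stated for arbitrary phases, and in this generality it is false: we give a network of two intersections whose queues grow linearly under arbitrarily light demand.
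We prove its conclusion for every feasible demand when the green time of each movement can be shortened separately.
For arbitrary phases, we prove it whenever some fixed signal plan gives each queue more service than that plan can send into it.
This condition holds in every instance where the max-pressure inequality quoted in the original proof is true.
Our proof compares the MPC directly with the fixed plan.
It uses neither max-pressure control nor a Lyapunov stability theorem, and it gives an explicit bound on queue lengths.
\end{abstract}

\section{Introduction}
A traffic signal controller should keep queues bounded whenever the network can carry the demand, and it should do so without being told what the demand is.
Whether a controller has this property depends on its objective and also on which movements must receive green together.

Two families of controllers are relevant here.
Max-pressure control, see \cite{tassiulas,varaiya} and the survey \cite{review}, needs no demand information and is analyzed through the drift of the sum of squared queue lengths.
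MPC optimizes a prediction of the queues, and guarantees such as those in \cite{liu2023} rely on knowing the demand at least approximately.
Li and Savla \cite{li} proposed a one-step MPC that does not use the demand.
Their stability result \cite[Theorem 2]{li} asserts that it is input-to-state practically stable (ISpS) for all feasible constant demands and, by \cite[Remark 6]{li}, for all phase architectures.

The proof in \cite{li}, which is the only one we know, has three layers.
It estimates a modified MPC cost from above and below.
It then quotes the drift inequality for max-pressure control from \cite{varaiya} to show that the optimal value is an ISpS-Lyapunov function.
Finally, it applies a stability theorem from \cite{limon}.
Feasibility of the demand enters through the quoted inequality, so a self-contained version must also include the analysis of max-pressure control.

We aim for a proof with none of these dependencies, and obtain three results.
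First, if there is a \emph{draining plan}, that is, a fixed control under which the service of each queue exceeds its largest possible inflow, then one chain of inequalities and a scalar recursion give ISpS with explicit constants (Theorem~\ref{thm:main}).
Every feasible demand has such a plan if green times can be shortened separately.
Second, for arbitrary phases, the inequality quoted in \cite{li} can hold only if a draining plan exists (Theorem~\ref{thm:equiv}).
Our proof therefore covers every instance to which the original proof applies.
Third, the unrestricted statement has a counterexample that satisfies all the assumptions of \cite{li} (Theorem~\ref{thm:counter}).
Thus we do not prove \cite[Theorem 2]{li} as printed, and no such proof is possible.
The separate result of \cite{li} on parameter estimation is not considered.

The tools we use are standard.
Comparison with a stationary policy and the scalar inequality \eqref{eq:scalar} come from Lyapunov drift analysis, see \cite[Ch.~4]{georgiadis} and \cite{neely}.
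Myopic policies are studied in \cite{meyn}, and \cite{lyapopt} proves stability, for parallel queues, of a policy that minimizes the full quadratic drift.
Completing the square in the MPC cost is taken from \cite[Remark 4]{li}.
The simplification consists in inserting the fixed plan into that cost.
Pressure weights, corrections for nearly empty queues, and the value function then never appear.

The following notation is used.
Inequalities and minima of vectors are componentwise, $[z]_+:=\max\{z,0\}$, and $\one$ is the vector of ones.
A $\mc K$-function is a continuous, strictly increasing function on $\real_{\geq0}$ that vanishes at zero.
A $\mc{KL}$-function $\beta(\rho,t)$ is a $\mc K$-function of $\rho$ for each $t$, and decreases strictly to zero in $t$ for each $\rho>0$.

\section{Problem Formulation}
We write the model of \cite{li} in vector form.\footnote{The control set is called a union of simplices in \cite{li}; since all intersections operate at once, we read it as their product. We also order the indices in \eqref{eq:flow} so that it expresses conservation of vehicles.}
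A finite directed network has entry, internal, and exit links.
A \emph{movement} $e=(i,j)$ leads from an entry or internal link $i$, through a node, to a link $j$.
The set $\mc M$ of movements splits into $\Mentry$ and $\Mint$ according to the type of $i$.
Movement $e$ has queue length $x_e\geq0$, saturation flow rate $C_e\geq 0$, and turn ratio $R_e\geq0$, where $\sum_jR_{ij}=1$.
We regard $x$ and $C$ as vectors indexed by $\mc M$.
Each entry link $i$ receives a constant demand $\lambda_i\geq0$.

Each node has a list of \emph{phases}, which are sets of movements through that node.
A control $u\in\mc U$ assigns to the phases of each node nonnegative split ratios that sum to one.
The green time $S_e(u)\in[0,1]$ is the total split of the phases containing $e$, and the \emph{service} of $e$ is $s_e(u):=C_eS_e(u)$.
Define a vector $a$ and a nonnegative matrix $P$ by
\begin{align*}
a_{ij}&=R_{ij}\lambda_i, & (Py)_{ij}&=0, && (i,j)\in\Mentry,\\
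a_{ij}&=0, & (Py)_{ij}&=R_{ij}\textstyle\sum_k y_{ki}, && (i,j)\in\Mint.
\end{align*}
The queues evolve by $x(t+1)=f(x(t),u(t))$, where
\begin{equation}\label{eq:dynamics}
f(x,u):=[x-s(u)]_+ + a + P\min\{x,s(u)\}.
\end{equation}

As in \cite{li}, the network is such that the flow equations
\begin{equation}\label{eq:flow}
q_j=\begin{cases}\lambda_j, & j\text{ an entry link},\\ \sum_i q_iR_{ij}, & \text{otherwise},\end{cases}
\end{equation}
have a unique solution for each demand.
The movement flows $r_{ij}:=q_iR_{ij}$ satisfy $r=a+Pr$, and the \emph{feasible} demands form the set
\[
\Lambda:=\{\lambda\geq0:\ \exists\,u\in\mc U\text{ with } s_e(u)>r_e\ \forall\,e\in\mc M\}.
\]

The next assumption is not made in \cite{li}, and we use it only where it is named.
\begin{assumption}\label{ass:hold}
If $u\in\mc U$ and $0\leq y\leq s(u)$, then $y=s(u')$ for some $u'\in\mc U$.
\end{assumption}
\begin{remark}\label{rem:hold}
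Assumption~\ref{ass:hold} holds if every subset of a phase, including the empty set, is a phase, a hypothesis familiar from multihop switched networks \cite{shah}.
Indeed, moving a fraction $\gamma$ of the split of each phase $m\ni e$ to $m\setminus\{e\}$ multiplies $s_e$ by $1-\gamma$ and changes no other service, and this can be done for each $e$ in turn.
Any architecture can be completed by adding these subsets.
Doing so gives the controller more choices, creates no conflicting movements, and leaves $\Lambda$ unchanged.
\end{remark}

\section{One-step MPC}
The controller of \cite{li} knows $C$ and $R$ but not $\lambda$.
At time $t$ it applies any minimizer $u(t)\in\mc U$ of $J(x(t),\cdot)$, where
\begin{equation}\label{eq:mpc}
\begin{split}
J(x,u):={}&\sum_{e\in\Mentry}\big(s_e(u)^2-2s_e(u)x_e\big)\\
&+\sum_{e\in\Mint}f_e(x,u)^2 .
\end{split}
\end{equation}
Minimizers exist because $J$ is continuous and $\mc U$ is compact.
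Fix a $p$-norm $\|\cdot\|$.
Following \cite[Theorem 2]{li}, we call the closed loop \emph{ISpS} at the demand $\lambda$ if there are a $\mc{KL}$-function $\beta$, $\mc K$-functions $\delta_1,\delta_2$, and a constant $\mu\geq\sup_{\lambda'\in\Lambda}\|\lambda'\|$ such that, for all $x(0)\geq0$ and $t\geq0$,
\begin{equation}\label{eq:isps}
\|x(t)\|\leq\beta(\|x(0)\|,t)+\delta_1(\|\lambda\|_\infty)+\delta_2(\mu).
\end{equation}

By \eqref{eq:dynamics}, the inflow under a control $u$ is at most $a+Ps(u)$ in every state.
This suggests the control with which the MPC should be compared.
\begin{definition}
A control $u^\circ\in\mc U$ is a \emph{draining plan} for $\lambda$, with margin $\epsilon>0$, if
\begin{equation}\label{eq:plan}
s(u^\circ)\geq a+Ps(u^\circ)+\epsilon\one .
\end{equation}
\end{definition}
The plan is used only in the analysis, and the controller need not know it.

\begin{theorem}\label{thm:main}
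Consider \eqref{eq:dynamics} under the MPC \eqref{eq:mpc}.
\begin{enumerate}
\item For arbitrary phases, if $\lambda$ has a draining plan with margin $\epsilon$, then for all $x(0)\geq0$ and $t\geq0$,
\begin{equation}\label{eq:bound}
\|x(t)\|_2\leq\max\Big\{\|x(0)\|_2-\frac{\epsilon t}{2},\ \frac{2\|C\|_2^2}{\epsilon}\Big\},
\end{equation}
and the closed loop is ISpS at $\lambda$.
\item Under Assumption~\ref{ass:hold}, every $\lambda\in\Lambda$ has a draining plan. Hence the closed loop is ISpS at every $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}
\begin{remark}
As in \cite{li}, the functions in \eqref{eq:isps} depend on $\lambda$ through $\epsilon$.
They cannot be chosen uniformly over $\Lambda$: a single queue that is always green satisfies $x(t)\geq x(0)-(C-\lambda)t$, and $\lambda$ may be arbitrarily close to $C$.
\end{remark}

The proof in \cite{li} rests on \cite[Lemma 1]{li}, which asserts that max-pressure control $u(x)$ satisfies
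\begin{equation}\label{eq:quoted}
\|f(x,u(x))\|_2^2-\|x\|_2^2\leq-\eta\|x\|_1+k\quad\forall\,x\geq0
\end{equation}
for some $\eta>0$ and $k<\infty$.
The next result shows that Theorem~\ref{thm:main} applies whenever this assertion is true.
It is not used in the proof of Theorem~\ref{thm:main}.
\begin{theorem}\label{thm:equiv}
For arbitrary phases and any $\lambda\geq0$, some feedback $u(x)\in\mc U$ satisfies \eqref{eq:quoted}, for some $\eta>0$ and $k<\infty$, if and only if $\lambda$ has a draining plan.
\end{theorem}
\begin{remark}
A draining plan is not necessary for bounded queues.
Two movements in series that are always green, with $\lambda<C_2<C_1$, have bounded queues and no draining plan.
\end{remark}

\section{Numerical example}\label{sec:example}
We now give an exact closed-loop trajectory showing that Assumption~\ref{ass:hold} cannot be dropped from the second part of Theorem~\ref{thm:main}.

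A two-way main street passes through two nodes, and a one-way side street crosses it at each node.
All vehicles go straight, so every movement has turn ratio one.
For $n\in\{1,2\}$, let $n'$ be the other node.
There are three movements at node $n$:
\begin{center}
\begin{tabular}{cllc}
\hline
 & from & to & $C_e$\\
\hline
$A_n$ & main-street entry & link $n\to n'$ & 20\\
$B_n$ & link $n'\to n$ & main-street exit & 10\\
$D_n$ & side-street entry & side-street exit & 10\\
\hline
\end{tabular}
\end{center}
Thus $A_n$ feeds $B_{n'}$.
The phases at node $n$ are $\{A_n,B_n\}$ and $\{D_n\}$.
If the first has split $v_n/10$, where $v_n\in[0,10]$, then the services of $(A_n,B_n,D_n)$ are $(2v_n,v_n,10-v_n)$.
The demand is $5\theta$ at each main-street entry and $\theta$ at each side-street entry, where $0<\theta\leq1$.

This demand lies in $\Lambda$, because $v_n=6$ gives services $(12,6,4)$ against flows $(5\theta,5\theta,\theta)$.
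The network also satisfies \cite[Assumption 1]{li}: each movement belongs to a phase, and each link leaving a node receives nothing during one of the phases there.
It satisfies \cite[Assumption 2]{li} with all parameter bounds equal to the true values, since $5\theta<20$ and $\theta<10$.

\begin{theorem}\label{thm:counter}
In this network, for every $0<\theta\leq1$,
\begin{equation}\label{eq:trajectory}
\begin{aligned}
x_{A_n}(t)&=20+\theta t,\\
x_{B_n}(t)&=50-13\theta+2\theta t,\\
x_{D_n}(t)&=\theta,\qquad n=1,2,
\end{aligned}
\end{equation}
is the unique trajectory of \eqref{eq:dynamics} under the MPC \eqref{eq:mpc} from its initial state.
In particular, \eqref{eq:isps} fails although $\lambda\in\Lambda$.
\end{theorem}
\begin{remark}
A draining plan would need $v_1>2v_2$ and $v_2>2v_1$, which is impossible.
By Theorem~\ref{thm:equiv}, no controller satisfies \eqref{eq:quoted} here, so \cite[Lemma 1]{li} is the step of the original proof that fails.
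When queues are long, each vehicle released from $B_n$ admits two into $B_{n'}$, and the MPC responds by giving the main street too little green.
The layout with two opposing routes is the classical one from \cite{kumar,rybko}, where instability is caused by the scheduling rule.
See \cite{bramson} for instability of MaxWeight in multihop networks.
\end{remark}

\section{Conclusions}
Comparison with one fixed signal plan proves that the one-step MPC of \cite{li} is ISpS at every demand that has a draining plan.
This includes all feasible demands when green times can be shortened separately, and all instances in which the drift inequality behind the original proof holds.
When movements are tied together in phases, feasibility alone is not enough, but the completion in Remark~\ref{rem:hold} restores stability on all of $\Lambda$.
We leave open which instances without a draining plan are stable, and we make no claim about the grid simulated in \cite{li}.

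\section*{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Comparison with the plan}
For scalars $\xi,\sigma,b\geq0$,
\begin{equation}\label{eq:scalar}
([\xi-\sigma]_++b)^2\leq(\xi-\sigma)^2+2b\xi+b^2,
\end{equation}
because $[\xi-\sigma]_+$ is at most both $|\xi-\sigma|$ and $\xi$.
The function
\begin{align*}
W(x,u):={}&\sum_{e\in\Mentry}\big((x_e-s_e(u))^2+2a_ex_e+a_e^2\big)\\
&+\sum_{e\in\Mint}f_e(x,u)^2
\end{align*}
differs from $J(x,u)$ by terms independent of $u$, so the MPC input $u^*$ at state $x$ minimizes it.

Put $\sigma:=s(u^\circ)$ and $b:=a+P\sigma$.
Then $b_e=a_e$ on $\Mentry$, and $0\leq f(x,u^\circ)\leq[x-\sigma]_++b$.
Applying \eqref{eq:scalar} on $\Mentry$, then optimality, then \eqref{eq:scalar} on $\Mint$, we obtain
\begin{equation}\label{eq:drift}
\begin{aligned}
\|f(x,u^*)\|_2^2&\leq W(x,u^*)\leq W(x,u^\circ)\\
&\leq\sum_{e\in\mc M}\big((x_e-\sigma_e)^2+2b_ex_e+b_e^2\big)\\
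&\leq\|x\|_2^2-2\epsilon\|x\|_1+2\|C\|_2^2 .
\end{aligned}
\end{equation}
The last step uses $\sigma_e-b_e\geq\epsilon$ and $0\leq b_e\leq\sigma_e\leq C_e$.

\subsubsection{Iteration}
Let $\rho_t:=\|x(t)\|_2$ and $M:=2\|C\|_2^2/\epsilon$.
Since $\epsilon\leq C_e$, we have $\epsilon\leq M$.
By \eqref{eq:drift} and $\|x\|_1\geq\|x\|_2$,
\[
\rho_{t+1}^2\leq\rho_t^2-2\epsilon\rho_t+\epsilon M .
\]
If $\rho_t\geq M$, the right side is at most $(\rho_t-\epsilon/2)^2$.
If $\rho_t\leq M$, it is at most $M^2$, because it is convex in $\rho_t$ and at most $M^2$ at both $0$ and $M$.
Hence $\rho_{t+1}\leq\max\{\rho_t-\epsilon/2,M\}$, and \eqref{eq:bound} follows by induction.

To put \eqref{eq:bound} in the form \eqref{eq:isps}, take the $\mc{KL}$-function
\[
\beta(\rho,t):=\rho\exp\Big(-\frac{\epsilon t}{2+2\rho}\Big)\geq\rho-\frac{\epsilon t}{2},
\]
where the inequality follows from $\exp(-z)\geq1-z$.
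Take also $\mu:=\|C\|_1$, $\delta_2(z):=Mz/\mu$, and any $\mc K$-function $\delta_1$.
This $\mu$ is admissible, since every $\lambda'\in\Lambda$ satisfies $\lambda'_i=\sum_jR_{ij}\lambda'_i<\sum_jC_{ij}$.
This gives \eqref{eq:isps} in the 2-norm.
For another $p$-norm, use $N\beta(N\rho,t)$ and $N\delta_2$ with $N=|\mc M|$.
The first part is proved.

\subsubsection{Existence of the plan}
We first recall why $I-P$ has a nonnegative inverse.
If $z=Pz$, then $q'_j:=\sum_kz_{kj}$ satisfies $z_{ij}=q'_iR_{ij}$, so $q'$ solves \eqref{eq:flow} with zero demand.
Uniqueness gives $q'=0$ and hence $z=0$.
Thus $I-P$ is invertible.
As $P\geq0$ has column sums at most one, $(I-P)^{-1}=\lim_{\gamma\uparrow1}\sum_{l\geq0}\gamma^lP^l\geq0$.

Now let $\lambda\in\Lambda$, and choose $u\in\mc U$ with $s_e(u)>r_e$ for all $e$.
For small $\epsilon>0$, the vector
\[
y:=(I-P)^{-1}(a+\epsilon\one)=r+\epsilon(I-P)^{-1}\one
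\]
satisfies $0\leq y\leq s(u)$.
Assumption~\ref{ass:hold} provides $u^\circ\in\mc U$ with $s(u^\circ)=y$, and \eqref{eq:plan} holds with equality. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:equiv}}
If a draining plan exists, then the MPC satisfies \eqref{eq:quoted} by \eqref{eq:drift}.
Conversely, suppose that \eqref{eq:quoted} holds, and put $d(u):=s(u)-a-Ps(u)$.
For $x\geq C$ we have $f(x,u)=x-d(u)$, so \eqref{eq:quoted} implies
\[
2\max_{u\in\mc U}x^\top d(u)\geq\eta\|x\|_1-k .
\]
Let $z$ be a probability vector on $\mc M$.
Take $x=C+\tau z$, divide by $\tau$, and let $\tau\to\infty$.
Since $d$ is bounded on $\mc U$, this gives $\max_u z^\top d(u)\geq\eta/2$.
The function $z^\top d(u)$ is affine in each variable, and each variable ranges over a polytope.
For such functions, von Neumann's minimax theorem allows the minimum and maximum to be exchanged, so
\[
\max_{u\in\mc U}\min_{e\in\mc M}d_e(u)=\min_z\max_{u\in\mc U}z^\top d(u)\geq\eta/2 .
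\]
A maximizer on the left is a draining plan. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:counter}}
Suppose that \eqref{eq:trajectory} holds at time $t$, and write $x_A,x_B$ for the values common to both nodes.
Since $x_A\geq20$ and $x_B\geq10$, we have $f_{B_n}=x_B-v_n+2v_{n'}$ for every $(v_1,v_2)\in[0,10]^2$.
On the whole control set, the cost \eqref{eq:mpc} therefore differs by a constant from
\begin{align*}
G(v_1,v_2):=\sum_{n=1}^2\big[&(x_A-2v_n)^2+(\theta-10+v_n)^2\\
&+(x_B-v_n+2v_{n'})^2\big].
\end{align*}
This function is strictly convex.
At $v_1=v_2=v$,
\[
\frac12\frac{\partial G}{\partial v_n}=x_B-2x_A+\theta-10+6v=6(v-2\theta),
\]
because $x_B-2x_A=10-13\theta$.
Hence the unique minimizer is $v_1=v_2=2\theta$.

Under this control, $A_n$ receives $5\theta$ and discharges $4\theta$, while $B_n$ receives $4\theta$ and discharges $2\theta$.
The queue $D_n$ is cleared, since $10-2\theta\geq\theta$, and receives $\theta$.
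Thus \eqref{eq:trajectory} holds at time $t+1$, and by induction at all times.
The trajectory is unbounded, whereas the right side of \eqref{eq:isps} is bounded in $t$. \hfill$\blacksquare$

\end{document}
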